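# Fisher Information Orders High-Dimensional Generalized Linear Models: Labels-to-Gaussian and Gaussian-to-Labels Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

One learning problem is at least as informative as another if its data can be converted into data of the other without knowledge of the parameter. For Gaussian linear models, this holds exactly when the Fisher information matrices are ordered. For logistic regression and other generalized linear models, Gaussian approximations of the whole experiment have been limited to dimension $d\ll\sqrt n$. We show that Fisher information decides the comparison up to nearly linear dimension. Take two regular canonical models with arbitrary fixed designs and polylogarithmically small leverage. If the first has $1+\epsilon$ times the Fisher information of the second, an explicit algorithm converts its labels into labels of the second with polynomially small total variation error. Either model may be replaced by a Gaussian linear model. Converse results show that the information order, the slack $\epsilon$, and a logarithmic leverage condition are all needed.

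## 1 Introduction

Labels are often collected on one set of covariates, while the learning method or its guarantee was designed for another. Blackwell (1953) and Le Cam (1964) formalized when this mismatch is harmless. A source experiment dominates a target if a randomized map, which does not know the parameter, turns source data into target data. Every procedure for the target can then be run on the source with the same risk.

For Gaussian linear models with known variance, domination is equivalent to the positive semidefinite order of the information matrices (Hansen and Torgersen 1974). In general, ordered Fisher information does not imply domination (Stone 1961).

For generalized linear models (GLMs), the standard remedy is to prove equivalence with a Gaussian experiment. Such results need special designs and an effective dimension below $\sqrt n$. Simulating labels from a fitted model does not help: for two equally informative designs, it roughly doubles the variance of the sufficient statistic even when $d=1$. This leaves a basic question. *Does Fisher information determine which of two high-dimensional GLMs is more informative?*

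We answer it through two conversions:

1. *Labels-to-Gaussian* (L2G) turns GLM labels into a Gaussian vector centered at the true parameter.
2. *Gaussian-to-Labels* (G2L) turns such a vector into GLM labels.

**Our contributions.**

- We perform both conversions with one algorithm, losing an arbitrarily small fraction of the Fisher information.
- We extend the Hansen–Torgersen criterion, with slack $1+\epsilon$, to canonical GLMs. For balanced designs, this covers $d$ up to order $n/\log^6 n$.
- We prove that the criterion can fail without slack when $d\gg n^{2/3}$, and can fail even with a factor-two slack when $d\asymp n/\log n$.

## 2 Related Work

Brown and Low (1996) and Nussbaum (1996) established Gaussian equivalence for nonparametric regression and density estimation. The closest result to ours is that of Grama and Nussbaum (1998), for nonparametric GLMs on a one-dimensional grid. These theorems require smoothness above $1/2$, and equivalence can fail at $1/2$ (Brown and Zhang 1998). In finite dimension, Carter (2002) bounds the distance between multinomial and Gaussian experiments by $O(d\log d/\sqrt n)$.

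Mammen (1986) and Axelrod et al. (2024) compare different sample sizes within one model. Brennan, Bresler, and Huleihel (2018) and Lou, Bresler, and Pananjady (2025) construct efficient reductions between models from kernels that act on individual entries.

Other work studies a single statistic. Maximum likelihood meets a barrier at $d^2\asymp n$ (Portnoy 1988). Mason, Jun, and Jain (2022) discuss the same barrier for fixed-design logistic regression, and the jackknife reaches $d\ll n^{2/3}$ (Lin et al. 2024). Chardon, Pathak, and Zhivotovskiy (2026) and Naumov et al. (2026) analyze likelihood ratio statistics. To our knowledge, no earlier result compares entire GLM experiments with general designs at a $1+\epsilon$ information ratio when $d\gg\sqrt n$.

There are three technical obstacles:

- (i) Small non-Gaussian errors add up over $d$ directions, so a central limit theorem is too weak.
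- (ii) Our algorithm makes discrete jumps, so nearby trajectories need not contract.
- (iii) Running a Markov chain until it mixes wastes a logarithmic factor of information.

We handle them by (a) using exchanges with an exact invariant law, (b) contracting gradients of output probabilities instead of trajectories, and (c) passing each label through many exchanges in series.

Several ingredients are borrowed. Lemma 1 is the sufficiency identity behind the conditional scores of Stefanski and Carroll (1987). Randomized updates with a known invariant law appear in rating systems (Bolsinova et al. 2022), and the series arrangement resembles tandem queues (Burke 1956). Localization by a pilot estimate follows Nussbaum (1996).

## 3 Problem Setting

**Models.** For a probability measure $\mu$ on $[0,1]$, let $\mu^u(dy)\propto e^{uy}\mu(dy)$, and let $V_\mu(u)$ be its variance. Since $V_\mu'$ is the third central moment, $|V_\mu'|\le V_\mu\le 1/4$. Hence
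$$V_\mu(u')\le e^{|u-u'|}V_\mu(u).\tag{1}$$

A *GLM* on $\Theta\subseteq\mathbb R^d$ has known covariates $a_s\in\mathbb R^d$, known measures $\mu_s$, and independent labels $y_s\sim\mu_s^{a_s^\top\theta}$. Logistic regression is the case where $\mu_s$ is uniform on $\{0,1\}$. The Gram and Fisher matrices are
$$G=\sum_s a_sa_s^\top,\qquad H(\theta)=\sum_s V_{\mu_s}(a_s^\top\theta)\,a_sa_s^\top .$$
The *Gaussian experiment* $\mathcal G_J$, for $J\succ0$, observes $\mathcal N(\theta,J^{-1})$ and has $H\equiv J$. By sufficiency, it represents any Gaussian linear model with information $J$.

**Comparison task.** For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the deficiency is
$$\operatorname{def}(\mathcal E,\mathcal F)=\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(KP_\theta,Q_\theta),$$
where $K$ ranges over Markov kernels.

**Notation.** Every GLM has at most $n\ge3$ observations. We take $\epsilon,\delta\in(0,1/2]$ and put $L=\log(n/\delta)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a random variable. The logistic function is $\sigma$. The constants $c,C>0$ are absolute and may change between occurrences.

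## 4 Two Simulation Primitives

Both conversions are built from the following exchange.

**Lemma 1 (Exact exchange).** *Let $X\sim\mathcal N(\theta,I)$ and $y\sim\mu^{a^\top\theta}$ be independent, and let $\tilde\mu(dy)\propto e^{-|a|^2y^2/2}\mu(dy)$. Put $Z=X+ya$ and draw $y'\sim\tilde\mu^{a^\top Z}$. Then $(Z-y'a,\,y')$ has the law of $(X,y)$.*

*Proof.* The joint density of $(Z,y)$ is proportional to $e^{-|Z-\theta|^2/2}e^{ya^\top Z}\tilde\mu(dy)$. Thus $y'$ is a draw from the conditional law of $y$ given $Z$. ∎

The exchange does not use $\theta$. Its response saturates far from equilibrium, so we extend it outside a window $[u_s^-,u_s^+]$. Fix a slope $w_s>0$ and an integer $\ell$, and put
$$\mathrm{sp}(u)=\ell^{-1}\log(1+e^{\ell u}),\qquad \mathrm{cl}_s(u)=u_s^-+\mathrm{sp}(u-u_s^-)-\mathrm{sp}(u-u_s^+).$$
The function $\mathrm{cl}_s$ is increasing and takes values in the window. A *draw at $u$* is $Y=Y_0+P_+-P_-$, with independent parts
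$$Y_0\sim\tilde\mu_s^{\mathrm{cl}_s(u)},\quad P_+\sim\mathrm{Poi}\big(w_s\,\mathrm{sp}(u-u_s^+)\big),\quad P_-\sim\mathrm{Poi}\big(w_s\,\mathrm{sp}(u_s^--u)\big).\tag{2}$$

> **Algorithm 1: Exchange cascade**
>
> **Input:** inflow values $y_s\in[0,1]$ and registers $X^1,\dots,X^{N+1}\in\mathbb R^d$.
>
> For each observation $s$, in the order specified in Appendix A.4:
>
> 1. Set $Y\leftarrow y_s$.
> 2. For $j=1,\dots,N+1$: add $Ya_s$ to $X^j$; replace $Y$ by a draw (2) at $a_s^\top X^j$; subtract $Ya_s$ from $X^j$.
> 3. Record the outflow $y_s'\leftarrow Y$.

**Labels-to-Gaussian (L2G).** The inflow is the observed labels, and the registers start as Gaussians around a guess. The output is the final $X^1,\dots,X^N$, each perturbed by independent $\mathcal N(0,I/\ell)$ noise.

**Gaussian-to-Labels (G2L).** The inflow is zero, and the registers start as independent $\mathcal N(\theta,I)$ observations. The output is the outflow $(y_s')$.

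### 4.1 High-level Comparison of L2G and G2L

If both inputs have their true laws, Lemma 1 shows that both outputs essentially do too. Each primitive has only one true input, so its output must be insensitive to the other.

Suppose the labels carry total information $TI$. A disturbance then travels about $T$ registers during the run. When $T>N$, the initial error leaves the first $N$ registers, which gives L2G. When $T<N$, the false inflow does not reach the exit, which gives G2L. Since $N$ registers carry information $NI$, the transition occurs at equal Fisher information. Lemma 3 makes this picture rigorous.

## 5 Unified Analysis

The main results use two assumptions on a GLM.

**Assumption 1 (Nondegenerate labels).** For known $M$ and $\kappa$, we have $|a_s^\top\theta|\le M$ on $\Theta$ and $V_{\mu_s}\ge1/\kappa$ on $[-M,M]$, for every $s$.

**Assumption 2 (Leverage).** $G\succ0$ and $\max_s a_s^\top G^{-1}a_s\le h$.

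Always $h\ge d/n$. We call a design *balanced* if $h=O(d/n)$.

The cascade runs after the change of coordinates $a_s\mapsto\Sigma^{1/2}a_s$, $\theta\mapsto\Sigma^{-1/2}\theta$, where $\Sigma=T(\sum_s w_sa_sa_s^\top)^{-1}$. In the new coordinates, $\sum_s w_sa_sa_s^\top=TI$. Let $\rho=\max_s|a_s|$ there. We call the cascade *calibrated* if $\alpha w_s\le V_{\tilde\mu_s}\le w_s\le1$ on each window, for some $\alpha\in(0,1]$, and if
$$\eta\le\tfrac1{18},\qquad T\ge1/\eta,\qquad \ell\ge\max\{4,\log n\},\qquad \rho^2\ell^4T\le c_0\eta^2.\tag{3}$$
Here $\eta>0$ is a tolerance and $c_0$ is a small absolute constant. Taking traces gives $T\le n\rho^2$, so (3) implies $\ell,T\le n$.

**Lemma 2 (Stationarity).** *Consider a calibrated cascade whose windows contain $a_s^\top\theta\pm2\Delta$, where $\eta\le\Delta\le1$. Let the registers and inflow be independent, with laws $\mathcal N(\theta,I)$ and $\mu_s^{a_s^\top\theta}$. Then the final registers and outflow have this same joint law, up to total variation $5n(N+1)e^{-\ell\Delta}$.*

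**Lemma 3 (Forgetting).** *Run a calibrated cascade with a deterministic inflow $y$ and independent $\mathcal N(x,I)$ registers. Let $\Psi(x,y)$ be the probability that the output lies in a given Borel set.*

1. *For L2G with $N=1$ and $\eta=\alpha/400$, we have $|\nabla_x\Psi|\le n^C(e^{-\alpha T/2}+e^{-\ell/2})$.*

*For the next two claims, let $\eta=\epsilon^2/10^4$, $\alpha\ge1-8\eta$ and $\ell=N$.*

2. *For L2G with $T=(1+\epsilon)N$, we have $|\nabla_x\Psi|\le n^Ce^{-\epsilon^2N/8}$.*
3. *For G2L with $T=N/(1+\epsilon)$, we have $|\partial\Psi/\partial y_s|\le n^Ce^{-\epsilon^2N/8}$ for every $s$.*

### 5.1 Main Results

The leverage condition is
$$h\le \frac{c\,\epsilon^{16}}{\kappa^4\log^6(n/\delta)}.\tag{4}$$
All remaining proofs are in the appendices.

**Theorem 1 (Comparison).** *Let each of $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$ be a Gaussian experiment or a GLM satisfying Assumptions 1–2 and (4). There is a kernel $K$, not depending on $\theta$, such that for every $\theta\in\Theta$,*
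$$H_{\mathcal E}(\theta)\succeq(1+\epsilon)H_{\mathcal F}(\theta)\quad\Longrightarrow\quad \mathrm{TV}(KP_\theta,Q_\theta)\le\delta .$$
*In particular, if the inequality holds throughout $\Theta$, then $\operatorname{def}(\mathcal E,\mathcal F)\le\delta$.*

The kernel uses $O(nL/\epsilon^2)$ draws of type (2), together with Gaussian sampling and linear algebra.

**Theorem 2 (Gaussian form).** *Under Assumptions 1–2 and (4), a kernel maps the labels to a pair $(\hat J,W)$ with the following property. For every $\theta\in\Theta$, its law is within total variation $\delta$ of a law under which*
$$W\mid\hat J\sim\mathcal N(\theta,\hat J^{-1})\qquad\text{and}\qquad (1+\epsilon)^{-1}H(\theta)\preceq\hat J\preceq H(\theta).$$

For the converses, let $\mathcal L_m$ be logistic regression on $\Theta=[-1,1]^d$, with each coordinate vector used $m$ times as a covariate. It has $n=md$, $h=1/m$, $\kappa\le6$, and $\frac m6I\preceq H(\theta)\preceq\frac m4I$.

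**Theorem 3 (Converses).**

1. *Order. Let $\mathcal E,\mathcal F$ be as in Theorem 1. Suppose that $\theta,\theta+v\in\Theta$, $v^\top H_{\mathcal F}(\theta)v=1$, and $v^\top H_{\mathcal E}(\theta)v\le1-\epsilon$. Then $\operatorname{def}(\mathcal E,\mathcal F)\ge\epsilon^2/3200$.*
2. *Slack. For odd $m$, $\operatorname{def}(\mathcal G_{mI/4},\mathcal L_m)\ge1-2e^{-cd/m^2}$.*
3. *Leverage. For even $m$ with $2\le m\le\frac1{16}\log d$, $\operatorname{def}(\mathcal L_m,\mathcal G_{mI/12})\ge1/3$.*

### 5.2 Discussion

**Effect of the design.** Theorem 1 produces labels on new covariates, possibly from a different response family. No test can distinguish them from real labels with advantage above $\delta$, even if it knows $\theta$. The designs need no common or repeated covariates.

**Effect of the task.** Total variation controls every loss with values in $[0,1]$, so Theorem 2 transfers Gaussian results on testing, shrinkage, selection and nonlinear functionals.

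For example, in a Gaussian shift model with known covariance $\Sigma$, Koltchinskii and Zhilova (2021) estimate a functional of bounded $C^k$ Hölder norm with mean squared error $O(\|\Sigma\|+(\operatorname{tr}\Sigma)^k)$, uniformly on the unit ball. For a GLM covered by Theorem 2, with $\Theta$ in that ball and $H\succeq cnI$, their estimator applied to $(\hat J,W)$ has error $O(n^{-1/2}+(d/n)^{k/2})$ with probability at least $0.99-\delta$.

### 5.3 Theoretical Regimes

Consider balanced designs with bounded $\kappa$.

- **R1. Fixed slack and $d=o(n/\log^6n)$.** The information order implies simulation, with error at most any fixed inverse power of $n$.
- **R2. No slack and $d\gg n^{2/3}$.** The deficiency can tend to one although the information matrices are ordered.
- **R3. $d\asymp n/\log n$.** Simulation can fail although the source has twice the information.

## 6 Conclusion

Up to an arbitrarily small loss of information, Fisher information determines the Blackwell–Le Cam order of regular GLMs in nearly linear dimension. The leverage threshold lies between orders $\log^{-6}n$ and $\log^{-1}n$. We have not determined its exact power, and we do not claim that the powers of $\epsilon$ and $\kappa$ in (4) are sharp. The exchange requires a correctly specified canonical link. Other links remain open.

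## References

- Axelrod, Garg, Han, Sharan, Valiant (2024). On the statistical complexity of sample amplification. *Ann. Statist.*
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Bolsinova, Maris, Hofman, van der Maas, Brinkhuis (2022). Urnings: a new method for tracking dynamically changing parameters in paired comparison systems. *JRSS C.*
- Brennan, Bresler, Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT.*
- Brown, Low (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*
- Brown, Zhang (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*
- Burke (1956). The output of a queuing system. *Oper. Res.*
- Carter (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*
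- Chardon, Pathak, Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Grama, Nussbaum (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields.*
- Hansen, Torgersen (1974). Comparison of linear normal experiments. *Ann. Statist.*
- Koltchinskii, Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*
- Kwapień, Pełczyński (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*
- Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields.*
- Lin, Su, Mou, Ding, Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
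- Lou, Bresler, Pananjady (2025). Computationally efficient reductions between some statistical models. *IEEE Trans. Inform. Theory.*
- Mammen (1986). The statistical information contained in additional observations. *Ann. Statist.*
- Mason, Jun, Jain (2022). An experimental design approach for regret minimization in logistic bandits. *AAAI.*
- Naumov, Samsonov, Spokoiny, Ulyanov (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
- Nussbaum (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*
- Portnoy (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*
- Stefanski, Carroll (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika.*
- Stone (1961). Non-equivalent comparisons of experiments and their use for experiments involving location parameters. *Ann. Math. Statist.*
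- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

# Appendix

Appendix A analyzes the cascade. Appendix B derives the two conversions, Appendix C proves Theorems 1–2, and Appendix D proves Theorem 3.

We use the matrix Chernoff inequality (Tropp 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their sum $Z$ has mean $\tau I$, then
$$\Pr(\|Z-\tau I\|>u\tau)\le2d\,e^{-u^2\tau/(3R)}\qquad(0<u\le1).\tag{5}$$

## A Unified Framework for the Cascade

Throughout this appendix, the cascade is calibrated.

### A.1 Properties of a Draw

Drop the index $s$, and let $q(\omega\mid u)$ be the density of $\omega=(Y_0,P_+,P_-)$ with respect to $\tilde\mu$ times counting measure.

**Lemma 4.** *Let $u,z$ be real.*

1. *The function $q(\omega\mid\cdot)$ is holomorphic on $|\mathrm{Im}|<1/(6\ell)$, and there $\int|q(\omega\mid u+iz)|\,d\omega\le e^{126\ell wz^2}$.*
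2. *If $k\ge1$ and $k|z|\le1/(6\ell)$, then $\int q(\omega\mid u+z)^kq(\omega\mid u)^{1-k}d\omega\le e^{126\ell wk^2z^2}$.*
3. *There is $\bar w(u)\in[\alpha w,w]$ such that, for bounded $F$ with bounded continuous derivative,*
$$\big|\partial_u\mathbb EF(Y)-\bar w(u)\,\mathbb EF'(Y)\big|\le w\,\mathbb E\sup_{|v|\le1}|F'(Y+v)-F'(Y)|.$$

*Proof.* We have $\mathrm{sp}'(u)=\sigma(\ell u)\le\min\{1,\ell\,\mathrm{sp}(u)\}$. A real or imaginary displacement of size $|z|\le1/(6\ell)$ increases $|\sigma(\ell u)|$ by a factor of at most $3$. It therefore changes $\mathrm{sp}(u)$ by at most $3|z|\sigma(\ell u)$.

Thus a Poisson rate $\beta$ changes to $\beta(1+\vartheta)$, where $|\vartheta|\le3\ell|z|$ and $\beta|\vartheta|^2\le9\ell wz^2$. Its contributions to the integrals in 1 and 2 are
$$e^{\beta(|1+\vartheta|-1-\mathrm{Re}\,\vartheta)}\le e^{\beta|\vartheta|^2},\qquad e^{\beta((1+\vartheta)^k-1-k\vartheta)}\le e^{\beta k^2\vartheta^2}.$$

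The natural parameter of $Y_0$ changes by some $\vartheta$ with $|\vartheta|\le6|z|$. Let $Z=Y_0-\mathbb EY_0$, with variance $V\le\min\{w,1/4\}$. For complex $|t|\le1$, we have $|\mathbb Ee^{tZ}-1|\le V|t|^2$. So the normalizer does not vanish, and the two contributions are
$$\frac{\mathbb Ee^{(\mathrm{Re}\,\vartheta)Z}}{|\mathbb Ee^{\vartheta Z}|}\le e^{3V|\vartheta|^2},\qquad \frac{\mathbb Ee^{k\vartheta Z}}{(\mathbb Ee^{\vartheta Z})^k}\le e^{Vk^2\vartheta^2}.$$
Multiplying the three contributions proves 1 and 2.

For 3, differentiate the three laws separately. The Poisson parts give
$$w\sigma(\ell(u-u^+))\,\mathbb E[F(Y+1)-F(Y)]+w\sigma(\ell(u^--u))\,\mathbb E[F(Y)-F(Y-1)].$$
Given $P=P_+-P_-$, the remaining part gives $\mathrm{cl}'(u)\operatorname{Cov}(F(Y_0+P),Y_0)$. Writing this covariance with an independent copy of $Y_0$ shows that it is $V$ times an average of $F'$ over $P+[0,1]$.

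All three terms thus average $F'$ within distance one of $Y$. Their coefficients are nonnegative and sum to
$$\bar w(u)=V\,\mathrm{cl}'(u)+w(1-\mathrm{cl}'(u))\in[\alpha w,w].\qquad∎$$

**Proof of Lemma 2.** Consider the ideal cascade that draws from $\tilde\mu_s^u$ instead of (2). By Lemma 1, each exchange preserves the joint product law of all registers and labels.

Each of its arguments has the form $u=a_s^\top X+y|a_s|^2$, with $X\sim\mathcal N(\theta,I)$ and $y\in[0,1]$. By (3), $|u-a_s^\top\theta|\le\Delta$ except with probability $2e^{-\Delta^2/(8\rho^2)}\le2e^{-\ell}$.

For such $u$, both Poisson rates are at most $e^{-\ell\Delta}$. So is $|\mathrm{cl}_s(u)-u|=|\mathrm{sp}(u_s^--u)-\mathrm{sp}(u-u_s^+)|$. Since $\mathrm{TV}(\tilde\mu^u,\tilde\mu^{u'})\le|u-u'|$, the actual and ideal draws can be coupled with failure probability at most $3e^{-\ell\Delta}$. A union bound over the draws finishes the proof. ∎

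### A.2 Smoothness Lemmas

Fix the setting of Lemma 3, and stack the registers into one state vector. Regroup Algorithm 1 into two kinds of operations:

- An *input* adds $y_sa_s$ to register 1.
- A *draw* $(s,j)$ samples $Y$ at $b^\top X$ and adds $Yg$ to the state $X$. Here $b$ is $a_s$ in register $j$. The vector $g$ is $-a_s$ in register $j$ and, if $j\le N$, $a_s$ in register $j+1$. All other entries are zero.

Let $X_t$ be the state after operation $t$, and let $\mathscr F_t$ be the history. Let $f_t(z)$ be the probability that the output lies in the given set if the run continues from state $z$. For G2L, $f_t$ also depends on the outflow already recorded, which is held fixed when we differentiate. Put
$$\Lambda=12\sqrt{\ell T},\qquad r=\frac1{2\Lambda\sqrt\ell}.$$

**Lemma 5.**

1. *For every unit vector $v$ and every $k\ge0$, $|\partial_v^kf_t|\le e\,k!\,\Lambda^k$.*
2. *Let $\omega$ list all draws. For bounded $F\ge0$ and $|v|\le r$,*
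$$\mathbb EF(X_0+v,\omega)\le e\,\mathbb EF(X_0,\omega)+e^{1-\ell}\sup F .$$

*Proof.* The terminal function is a Gaussian smoothing of an indicator in L2G, and is constant in the state in G2L. In both cases, it is entire and bounded by $e^{\ell|\zeta|^2/2}$ at $z+i\zeta$. Inputs are translations, and a draw gives
$$f_{t-1}(z)=\int q(\omega_t\mid b^\top z)\,f_t(z+Yg)\,d\omega_t.\tag{6}$$
Summed over all draws, $\sum w_s(b^\top\zeta)^2=T|\zeta|^2$. By Lemma 4(1) and backward induction, $f_t$ is holomorphic for $|\zeta|<1/\Lambda$ and satisfies $|f_t(z+i\zeta)|\le e^{\Lambda^2|\zeta|^2}\le e$. The integrability bound also justifies differentiating (6) under the integral. Cauchy's estimate proves 1.

The density of $(X_0,\omega)$ is a Gaussian density times $\prod_tq(\omega_t\mid b^\top X_{t-1})$. Shifting $X_0$ with $\omega$ fixed shifts every state by the same vector. Let $R$ be the likelihood ratio of $(X_0+v,\omega)$ to $(X_0,\omega)$. Integrating the draws in reverse order, Lemma 4(2) with $k=2\ell$ gives
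$$\mathbb ER^k\le e^{k^2\Lambda^2|v|^2}\le e^\ell.$$
Therefore $\mathbb E[R\,\mathbf 1_{R>e}]\le e^{1-k}e^\ell=e^{1-\ell}$, which proves 2. In both parts, (3) ensures that the displacements are within the range of Lemma 4. ∎

The next lemma shows that replacing a jump by a derivative causes a small *relative* error.

**Lemma 6.** *Suppose operation $t$ is a draw with direction $g$, and let*
$$O_t=\sup_{|u|\le1}\big|g^\top\nabla f_t(X_t+ug)-g^\top\nabla f_t(X_t)\big|.$$
*Then $\|O_t\|\le\eta\,\|g^\top\nabla f_t(X_t)\|+e^{-\ell/2}$.*

*Proof.* Assume $g\ne0$. Put $v=g/|g|$ and $\varphi(u)=\partial_vf_t(X_t+uv)$. Let $\pi$ be the degree-$\ell$ Taylor polynomial of $\varphi$ at zero. Since $\Lambda r\le1/4$, Lemma 5(1) gives, on $[-r,r]$,
$$|\varphi-\pi|\le C\Lambda e^{-\ell},\qquad|\varphi'-\pi'|\le C\Lambda^2e^{-\ell}.$$
Expanding $\pi$ in Legendre polynomials gives
$$\int_{-r}^r(r^2-u^2)\pi'(u)^2\,du\le\ell(\ell+1)\int_{-r}^r\pi(u)^2\,du.$$
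Using $\Lambda\le\ell/r$, we obtain
$$\frac1r\int_{-r/2}^{r/2}\mathbb E\varphi'(u)^2du\le\frac{C\ell^2}{r^2}\Big(\frac1r\int_{-r}^r\mathbb E\varphi(u)^2du+\Lambda^2e^{-\ell}\Big).$$

For $|u-u'|\le r$, Lemma 5(2) gives
$$\mathbb E\varphi(u)^2\le e\,\mathbb E\varphi(u')^2+C\Lambda^2e^{-\ell},\qquad \mathbb E\varphi'(u)^2\le e\,\mathbb E\varphi'(u')^2+C\Lambda^4e^{-\ell}.$$
Consequently, for all $|u|\le r/2$,
$$\|\varphi'(u)\|\le C(\ell/r)\big(\|\varphi(0)\|+\Lambda e^{-\ell/2}\big).$$
Finally, $O_t\le|g|\int_{-|g|}^{|g|}|\varphi'(u)|\,du$. Since $|g|\le\sqrt2\rho$, condition (3) gives $|g|\le r/2$, $|g|\Lambda\le1$, and $|g|\ell/r\le C\sqrt{c_0}\,\eta$. The claim follows for small $c_0$. ∎

### A.3 Gradient Recursion

Let $\nabla_j$ denote the gradient in register $j$. Set $\iota=0$ for L2G and $\iota=1$ for G2L.

**Lemma 7.** *There are random vectors $\Gamma_t^1,\dots,\Gamma_t^N$ such that $\nabla_jf_t(X_t)=\mathbb E[\Gamma_t^j\mid\mathscr F_t]$. At the final time, they equal these gradients. Going backward, only a draw $(s,j)$ with $j\le N$ changes them, and it changes only entry $j$:*
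$$\Gamma_{t-1}^j=\Gamma_t^j+w_sa_s(D_t+\xi_t),\qquad D_t=a_s^\top(\Gamma_t^{j+1}-\Gamma_t^j),$$
*where $\Gamma^{N+1}=0$ and*
$$\|\xi_t\|\le(1-\alpha+\eta)\|D_t\|+e^{-\ell/2}+\iota\,\mathbf 1_{j=N}.\tag{7}$$

*Proof.* Differentiating (6) gives $\mathbb E[\nabla f_t(X_t)\mid\mathscr F_{t-1}]$ plus a multiple of $b$. Hence inputs and draws with $j=N+1$ require no change.

For $j\le N$, put $D^*=g^\top\nabla f_t(X_t)$. Apply Lemma 4(3) to $F(y)=f_t(X_{t-1}+yg)$, and then Lemma 6. This gives
$$\nabla f_{t-1}(X_{t-1})=\mathbb E\big[\nabla f_t(X_t)+w_sb\,(D^*+\xi^*)\mid\mathscr F_{t-1}\big],$$
with $\|\xi^*\|\le(1-\alpha+\eta)\|D^*\|+e^{-\ell/2}$.

By induction, $D^*=\mathbb E[D_t\mid\mathscr F_t]+B$, where $B=\mathbf 1_{j=N}\,a_s^\top\nabla_{N+1}f_t(X_t)$. In L2G, the last register does not affect the output, so $B=0$. In G2L, Lemma 5(1) and (3) give $|B|\le e\rho\Lambda\le1/3$.

Set $\xi_t=\xi^*+B$. The tower property gives the recursion, and conditional Jensen gives (7). ∎

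### A.4 Block Recursion

Let $m=\lceil8T\log n/\eta\rceil$ and $\tau=T/m$. By (3) and $T\le n\rho^2$, we have $m\le n$ and $\tau\ge\eta/(16\log n)$. Assign the observations independently and uniformly to $m$ blocks. By (3) and (5), with probability at least $1/2$ every block $\mathcal B$ satisfies
$$\Big\|\sum_{s\in\mathcal B}w_sa_sa_s^\top-\tau I\Big\|\le\eta\tau.\tag{8}$$
Algorithm 1 fixes such a partition, which does not depend on the labels, and processes it block by block.

For weights $0<\lambda_j\le1$, define a norm on $N$-tuples of random vectors by
$$\|\Gamma\|_\lambda^2=\sum_j\lambda_j^2\,\mathbb E|\Gamma^j|^2.$$
Let $S$ be the shift $(S\Gamma)^j=\Gamma^{j+1}$, with $\Gamma^{N+1}=0$. Suppose that its operator norm is at most $p\le2$. Put
$$\chi=p-1+(1+p)(1-\alpha)+200\eta,\qquad \nu=\sqrt{nN}\,e^{-\ell/2}+\iota\sqrt n\,\lambda_N .$$

**Lemma 8.** *Let $\Gamma$ and $\Gamma^-$ be the tuples at the end and the start of a block. Then*
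$$\|\Gamma^-\|_\lambda\le e^{\chi\tau}\|\Gamma\|_\lambda+2\nu.$$
*At every time within the block, the norm is at most $2\|\Gamma\|_\lambda+2\nu$.*

*Proof.* Let $A$ have rows $\sqrt{w_s}\,a_s^\top$ for $s$ in the block. Matrices act on each entry of a tuple and commute with $S$.

Let $U$ and $U'$ be the strict and non-strict upper triangular parts of $AA^\top$. The dyadic decomposition of Kwapień and Pełczyński (1970) writes $U$ as a sum of at most $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $AA^\top$ on disjoint rows and disjoint columns. Hence
$$\max\{\|U\|,\|U'\|\}\le(1+\lceil\log_2n\rceil)\|A\|^2\le8\tau\log n\le\eta.$$

Collect the variables $\sqrt{w_s}D_t$ and $\sqrt{w_s}(D_t+\xi_t)$ of the block into tuples $\mathbf d$ and $\mathbf z$. Put $\mathbf y=(S-I)A\Gamma$. Lemma 7 says that
$$\Gamma^-=\Gamma+A^\top\mathbf z,\qquad \mathbf d=\mathbf y+(SU'-U)\mathbf z,\qquad \|\mathbf z-\mathbf d\|_\lambda\le(1-\alpha+\eta)\|\mathbf d\|_\lambda+\nu .$$
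It follows that $\|\mathbf z-\mathbf y\|_\lambda\le(1-\alpha+\eta)\|\mathbf y\|_\lambda+9\eta\|\mathbf z\|_\lambda+\nu$. Since $\eta\le1/18$,
$$\|\mathbf z\|_\lambda\le6\|\mathbf y\|_\lambda+2\nu,\qquad \|\mathbf z-\mathbf y\|_\lambda\le(1-\alpha+55\eta)\|\mathbf y\|_\lambda+2\nu.$$

Now write
$$\Gamma^-=\big((1-\tau)I+\tau S\big)\Gamma+(A^\top A-\tau I)(S-I)\Gamma+A^\top(\mathbf z-\mathbf y).$$
Using (8) and $\|\mathbf y\|_\lambda\le(1+p)\|A\|\|\Gamma\|_\lambda$, its norm is at most $(1+\chi\tau)\|\Gamma\|_\lambda+2\nu$.

An intermediate tuple is $\Gamma+A^\top\mathbf z'$, where $\mathbf z'$ is $\mathbf z$ with some entries set to zero. The last claim follows from the bound on $\mathbf z$ and $18\|A\|^2\le1$. ∎

### A.5 Proof of Lemma 3

In L2G, $\nabla_x\Psi=\sum_{j\le N}\mathbb E\Gamma_0^j$, and the terminal tuple has norm at most $e\Lambda$. If $\chi\le0$, iterating Lemma 8 gives
$$|\nabla_x\Psi|\le\frac{\sqrt N}{\min_j\lambda_j}\big(e\Lambda\,e^{\chi T}+2n\nu\big).\tag{9}$$

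*Part 1.* Take $\lambda_1=1$ and $p=0$. Then $\chi=-\alpha/2$, and (9) gives the claim.

*Part 2.* Let $\gamma=\epsilon/2$, $\lambda_j=e^{-\gamma(N-j)}$, and $p=e^{-\gamma}$. Then $\chi\le-\gamma+\gamma^2/2+216\eta<0$. With $T=(1+\epsilon)N$,
$$\gamma N+\chi T\le N(-\epsilon^2/4+324\eta)\le-\epsilon^2N/8.$$
Also $\gamma N-\ell/2\le-N/4$. Substituting in (9) proves the claim.

*Part 3.* Let $\gamma=\epsilon/2$, $\lambda_j=e^{-\gamma(j-1)}$, and $p=e^\gamma$. Then $0<\chi\le\gamma+\gamma^2+224\eta$ and $\nu\le3\sqrt{nN}e^{-\gamma N}$. The terminal tuple is zero, so Lemma 8 gives $\|\Gamma_t\|_\lambda\le6n\nu e^{\chi T}$ at all times. With $T=N/(1+\epsilon)$,
$$\chi T-\gamma N\le N(-\epsilon^2/6+224\eta)\le-\epsilon^2N/8.$$
If $t$ is the input operation for $s$, then $\partial\Psi/\partial y_s=a_s^\top\mathbb E\Gamma_t^1$. Since $\lambda_1=1$ and $|a_s|\le1$, the claim follows. ∎

## B Analysis of L2G and G2L

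We use two elementary facts.

First, the densities of $\tilde\mu_s^u$ and $\mu_s^u$ are within a factor $e^{\rho^2/2}$ of each other. The same holds for their variances, since $\operatorname{Var}Y=\min_z\mathbb E(Y-z)^2$.

Second, a Gaussian observation of $\theta$ with precision $J$ can be converted into independent ones with any precisions satisfying $\sum_iJ_i\preceq J$. Add noise to reach precision $\sum_iJ_i$, and then sample conditionally on the precision-weighted mean, which is sufficient.

### B.1 A Gaussian Pilot

**Lemma 9.** *Under Assumptions 1–2 with $h\le c\kappa^{-4}L^{-6}$, a kernel maps the labels to within total variation $\delta$ of $\mathcal N(\theta,C\kappa L\,G^{-1})$, for every $\theta\in\Theta$.*

*Proof.* Run L2G from $x=0$, with $N=1$, windows $[-M-2,M+2]$, and
$$w_s=\tfrac14,\qquad\alpha=\frac1{4\kappa},\qquad\eta=\frac\alpha{400},\qquad T=C\kappa L,\qquad\ell=\lceil CL\rceil.$$
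Here $\Sigma=4TG^{-1}$ and $\rho^2\le4Th$. Choose $C$ large and then $c$ small. Then (3) holds. By (1), the variances on the windows lie in $[e^{-5/2}/\kappa,\,1/4]$, so the cascade is calibrated.

The mean of a label has derivative $V_{\mu_s}$ and lies in $[0,1]$, so $2M\le\kappa\le n$. Hence $|\theta|^2\le nM^2\le n^3$ in cascade coordinates. Condition on the labels and integrate Lemma 3(1) from $x=0$ to $x=\theta$. This changes the output law by at most $\delta/2$.

For $x=\theta$, Lemma 2 with $\Delta=1$ puts the output within $\delta/2$ of $\mathcal N(\theta,(1+1/\ell)I)$. Undoing the change of coordinates proves the lemma. ∎

### B.2 Nearly Lossless Local Conversion

**Lemma 10.** *Let $\eta=\epsilon^2/10^4$. Let $\theta_0$ be known, and suppose that $\hat H=H(\theta_0)\succ0$ satisfies $h':=\max_sa_s^\top\hat H^{-1}a_s\le c\epsilon^{16}L^{-6}$. There are kernels with the following properties, for every $\theta$ with $\max_s|a_s^\top(\theta-\theta_0)|\le\eta$:*

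1. *One maps the labels to within total variation $\delta$ of $\mathcal N(\theta,(1+2\epsilon)\hat H^{-1})$.*
2. *The other maps $\mathcal N(\theta,(1+2\epsilon)^{-1}\hat H^{-1})$ to within total variation $\delta$ of the law of the labels.*

*Proof.* Use the windows $[a_s^\top\theta_0-3\eta,\ a_s^\top\theta_0+3\eta]$, and set
$$w_s=e^{4\eta}V_{\mu_s}(a_s^\top\theta_0),\qquad\alpha=e^{-8\eta},\qquad N=\ell=\lceil CL/\epsilon^2\rceil.$$
Take $T=(1+\epsilon)N$ in part 1 and $T=N/(1+\epsilon)$ in part 2. Then $\Sigma=Te^{-4\eta}\hat H^{-1}$ and $\rho^2\le Th'$, so $\rho^2\ell^4T\le4N^6h'$. Choose $C$ large and then $c$ small. Then (3) holds, and (1) shows that the cascade is calibrated. The error in Lemma 2, with $\Delta=\eta$, is at most $\delta/2$.

*Part 1.* Run L2G from $x=\theta_0$. In cascade coordinates, $|\theta-\theta_0|^2\le n$. By Lemma 3(2), moving $x$ to $\theta$ costs at most $\delta/2$ for every value of the labels. By Lemma 2, the average of the $N$ outputs is therefore within $\delta$ of a Gaussian with mean $\theta$ and, in the original coordinates, covariance
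$$(1+1/N)\Sigma/N\preceq(1+2\epsilon)\hat H^{-1}.$$
Add independent noise to reach the stated covariance.

*Part 2.* We have
$$(N+1)\Sigma^{-1}=(1+1/N)(1+\epsilon)e^{4\eta}\hat H\preceq(1+2\epsilon)\hat H.$$
So the observation yields $N+1$ independent $\mathcal N(\theta,\Sigma)$ registers. Run G2L on them. By Lemma 3(3), replacing the zero inflow by any inflow with entries in $[0,1]$ costs at most $\delta/2$. In the analysis, we may thus replace it by an independent set of true labels. Lemma 2 then applies. ∎

## C Proof of Theorems 1 and 2

Put $\epsilon_1=\epsilon/10$ and $\eta=\epsilon_1^2/10^4$. We obtain total error $5\delta$, which suffices after rescaling $\delta$. The construction does not use $\theta$. If a step is undefined, the kernel returns a fixed output. Fix $\theta\in\Theta$, and for Theorem 1 assume $H_{\mathcal E}(\theta)\succeq(1+\epsilon)H_{\mathcal F}(\theta)$.

**Step 1: Pilot.** A GLM under Assumption 1 satisfies $G/\kappa\preceq H(\theta)\preceq G/4$. Hence each of its covariates satisfies $a^\top H(\theta)^{-1}a\le\kappa h$.

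If $\mathcal E$ is a GLM, reserve each observation independently with probability $\epsilon_1$. Let subscripts $0$ and $1$ denote the reserved and remaining observations. By (4) and (5), except with probability $\delta$,
$$G_0\succeq\tfrac{\epsilon_1}2G,\qquad H_1(\theta)\succeq(1-2\epsilon_1)H_{\mathcal E}(\theta).$$
Fix such a split. The reserved design has leverage at most $2h/\epsilon_1$, so Lemma 9 applies. At a further cost of $\delta$, we may treat its output as exactly
$$W_0\sim\mathcal N(\theta,\Sigma_0),\qquad\Sigma_0\preceq(C\kappa L/\epsilon_1)\,H_{\mathcal E}(\theta)^{-1},$$
independent of the remaining labels.

If $\mathcal E=\mathcal G_J$, split the observation into independent parts with precisions $\epsilon_1J$ and $(1-\epsilon_1)J$, and let $W_0$ be the first. The same bound on $\Sigma_0$ holds.

Every covariate $a$ of either model satisfies $a^\top H_{\mathcal E}(\theta)^{-1}a\le\kappa h$. For the target, this uses the assumed information order. By (4), $a^\top\Sigma_0a\le\eta^2/(8L)$. So, except with probability $\delta$, we have $|a^\top(W_0-\theta)|\le\eta$ for all covariates. Condition on such a value of $W_0$.

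**Step 2: Labels to Gaussian.** If $\mathcal E$ is a GLM, (1) shows that $H_1(W_0)$ lies between $e^{-\eta}H_1(\theta)$ and $e^{\eta}H_1(\theta)$. Apply Lemma 10(1) to the remaining labels, with $\theta_0=W_0$, slack $\epsilon_1$, and $h'\le2\kappa h$. At cost $\delta$, this gives
$$W\sim\mathcal N(\theta,\hat J^{-1}),\qquad\hat J=H_1(W_0)/(1+2\epsilon_1).$$
If $\mathcal E=\mathcal G_J$, use the second part of the observation, with $\hat J=(1-\epsilon_1)J$. In both cases,
$$e^{-5\epsilon_1}H_{\mathcal E}(\theta)\preceq\hat J\preceq H_{\mathcal E}(\theta).$$

The matrix $\hat J$ depends only on the split and $W_0$, and $1+\epsilon\ge e^{8\epsilon_1}$. This proves Theorem 2. On the exceptional events, the comparison law in that theorem can be defined with $\hat J=H(\theta)$.

**Step 3: Gaussian to labels.** By the information order and (1),
$$\hat J\succeq e^{3\epsilon_1}H_{\mathcal F}(\theta)\succeq e^{3\epsilon_1-\eta}H_{\mathcal F}(W_0)\succeq(1+2\epsilon_1)H_{\mathcal F}(W_0).$$
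If $\mathcal F$ is Gaussian, add noise to $W$ to reach its precision. Otherwise, add noise to reach precision $(1+2\epsilon_1)H_{\mathcal F}(W_0)$, and apply Lemma 10(2) with $h'\le2\kappa h$. The result is within $\delta$ of $Q_\theta$. This holds for every good split and pilot, so averaging over them proves Theorem 1. ∎

## D Proof of Theorem 3

### D.1 The Information Order

For either experiment, the Hellinger affinity between $\theta$ and $\theta+v$ is
$$\exp\big(\psi(\theta+v/2)-\tfrac12\psi(\theta)-\tfrac12\psi(\theta+v)\big)=e^{-v^\top\bar Hv/8}.$$
Here $\psi$ is the log-partition function, and $\bar H$ is an average of $H=\nabla^2\psi$ along the segment.

Every covariate satisfies $|a^\top v|\le\sqrt{\kappa h}\le\epsilon/10$. By (1), the affinity of $\mathcal E$ exceeds that of $\mathcal F$ by at least
$$\exp\big(-e^{\epsilon/10}(1-\epsilon)/8\big)-\exp\big(-e^{-\epsilon/10}/8\big)\ge\epsilon/20.$$
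A kernel cannot decrease affinity. Changing one law by $u$ in total variation changes the affinity by at most $\sqrt{2u}$. Hence $2\sqrt{2\operatorname{def}(\mathcal E,\mathcal F)}\ge\epsilon/20$. ∎

### D.2 The Slack

We amplify a small difference in Bayes risk over independent coordinates, in the manner of Brown and Zhang (1998). Let $m=2k+1$ and $r=m^{-1/2}$, and draw $\theta$ uniformly from $\{\pm r\}^d$.

In $\mathcal G_{mI/4}$, the optimal guess for the sign of a coordinate succeeds with probability
$$p_0=\frac12+\sqrt{\frac m{8\pi}}\int_0^re^{-mu^2/8}du\ge0.69.$$
In $\mathcal L_m$, majority vote succeeds with probability
$$p_1=\frac12+\frac m4\binom{2k}k4^{-k}\int_0^r\cosh^{-(m+1)}(u/2)\,du.$$
The sequence $(k+\frac13)\binom{2k}k^216^{-k}$ is nonincreasing and tends to $1/\pi$. The coefficient of the last integral is therefore at least $\sqrt{m/(8\pi)}\,e^{1/(6m)}$. Since $\cosh(u/2)\le e^{u^2/8}$,
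$$p_1-\tfrac12\ge e^{1/(24m)}\big(p_0-\tfrac12\big),\qquad\text{so}\qquad p_1-p_0\ge\frac1{130m}.$$

Given the Gaussian observation, the signs are independent. Thus, for any randomized rule, the number of correct signs is stochastically dominated by $\mathrm{Bin}(d,p_0)$. Majority vote on true labels gives $\mathrm{Bin}(d,p_1)$.

Consider the event that more than $d(p_0+p_1)/2$ signs are correct. By Hoeffding's inequality, its probabilities under true and simulated labels differ by at least $1-2e^{-d(p_1-p_0)^2/2}$. ∎

### D.3 The Logarithm

We use moment-matching priors (Lepski, Nemirovski, and Spokoiny 1999). Put $t=1/(5(m+1))$. Let $\pi_0$ and $\pi_1$ be the laws of $\sigma^{-1}(\frac12+tB)$, where $B\sim\mathrm{Bin}(m+1,\frac12)$ is conditioned to be even or odd. Both are supported in $[0,1]$.

For smooth $F$, the two expectations of $F(\sigma(\theta_1))$ differ by $2^{-m}$ times a finite difference of order $m+1$. The absolute difference is thus $2^{-m}t^{m+1}|F^{(m+1)}(p)|$ for some $p\in[0.5,0.7]$. It vanishes for polynomials of degree at most $m$. So the labels of $\mathcal L_m$ have the same law under $\pi_0^{\otimes d}$ and $\pi_1^{\otimes d}$.

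Now take $F=\sigma^{-1}$. For even $m$,
$$F^{(m+1)}(p)=m!\big(p^{-m-1}+(1-p)^{-m-1}\big)\ge m!\,2^{m+2}.$$
The prior means therefore differ by at least
$$4\,m!\,t^{m+1}\ge\frac4{m+1}(5e)^{-m-1}\ge e^{-4m}\ge d^{-1/4}.$$

In $\mathcal G_{mI/12}$, the sum of the observed coordinates has variance at most $7d$ under either product prior, and its two means differ by at least $d^{3/4}$. By Chebyshev's inequality, the two Gaussian mixtures are at total variation distance at least $1-56/\sqrt d$.

Any kernel applied to $\mathcal L_m$ produces the same mixture under both priors. Its error is therefore at least $\frac12(1-56/\sqrt d)\ge\frac13$ for some $\theta$, since $d\ge e^{32}$. ∎
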